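# On Descending Prices and Approximate Equilibria under Weak Gross Substitutability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Codenotti, Pemmaraju, and Varadarajan used the ellipsoid method to compute approximate equilibria of exchange markets that satisfy weak gross substitutability and have a demand oracle. We give a short elementary proof of both of their main theorems. The algorithm repeatedly marks down the goods with the largest unsold value, and a sum of squares falls geometrically in every round. It finds a strong $(1+\varepsilon)$-approximate equilibrium under their two assumptions, which bound the equilibrium price ratios and the derivatives of the demand. It finds a weak $(1+\varepsilon)$-approximate equilibrium under neither assumption. Both running times are polynomial in the input size and $\log\frac1\varepsilon$. The proof invokes no outside theorem, and it accounts for oracle errors and bit lengths.

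## 1 Introduction

We begin with the model, in the notation of [7]. An exchange market has $m$ traders and $n$ goods. Trader $i$ owns a bundle $w_i\in\mathbf R^n_+$ and has a concave utility function $u_i:\mathbf R^n_+\to\mathbf R_+$. Every good is owned by someone, so the supplies $W_j=\sum_i w_{ij}$ are positive.

Price vectors will always have positive coordinates. The *demand* $x_i(\pi)$ at prices $\pi$ is a bundle maximizing $u_i(x)$ subject to $\pi\cdot x\le\pi\cdot w_i$. If there are several, a fixed rule selects one. The *market excess demand* is $Z(\pi)=\sum_i(x_i(\pi)-w_i)$, and $\pi$ is an *equilibrium* if $Z(\pi)\le 0$. Vectors are compared coordinatewise.

As in [7], all markets satisfy *positive homogeneity*, $Z(\alpha\pi)=Z(\pi)$ for $\alpha>0$, and *Walras' Law*, $\pi\cdot Z(\pi)=0$. A market satisfies *weak gross substitutability* (weak GS) if $\pi\le\pi'$ and $\pi_j=\pi'_j$ together imply $Z_j(\pi)\le Z_j(\pi')$.

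**Previous Results.** The first polynomial time algorithms for general weak GS markets are due to Codenotti, Pemmaraju, and Varadarajan [7]. They prove quantitative forms of an inequality of Arrow, Block, and Hurwicz [2], and turn these into separation oracles for the ellipsoid method. Other treatments of weak approximate equilibria add an auxiliary Cobb-Douglas trader to the market [6, 8]. There is also an ellipsoid algorithm for Lipschitz variational inequalities under the Minty condition [1], which is the kind of condition that [2] supplies. The tâtonnement process of [6] and the auction of [11] avoid the ellipsoid method, but their bounds are polynomial in $1/\varepsilon$ rather than $\log\frac1\varepsilon$.

The closest work, and the simplest earlier proof we know, is the ascending-price algorithm of Bei, Garg, and Hoefer [3]. It computes strong approximate equilibria under the assumptions of [7]. It locates a gap among the money values of the excess demands, raises the prices above the gap by a common factor found by binary search, and measures progress by a sum of squares. We borrow this scheme, which descends from the algorithms for linear utilities in [9, 10]. Our invariant (I) and our comparison with equilibrium prices mirror Claims 2.2 and 2.3 of [3]. Descending prices were used, with a similar potential, for Fisher markets with budget-additive utilities in [4].

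### Our Results

We use the two notions of approximation from [7].

**Definition 1** Let $\mu\ge1$, and let $x_1,\dots,x_m$ be bundles with $\sum_i x_{ij}\le\mu W_j$ for all $j$. Prices $\pi$ are a *strong $\mu$-approximate equilibrium* if the bundles can be taken to be the demands $x_i(\pi)$. They are a *weak $\mu$-approximate equilibrium* if the bundles can be chosen with $\pi\cdot x_i\le\mu\,\pi\cdot w_i$ and $u_i(x_i)\ge u_i(x_i(\pi))/\mu$ for all $i$.

For a weak GS market with a demand oracle, we compute the following in time polynomial in the input size and $\log\frac1\varepsilon$.

- A strong $(1+\varepsilon)$-approximate equilibrium, under Assumptions 1 and 2 below (Theorem 6). This is Theorem 12 of [7].
- A weak $(1+\varepsilon)$-approximate equilibrium, with no further hypothesis (Theorem 7). This contains Theorem 13 of [7].

Our contribution is the proof, and the simplification comes from the direction in which prices move. When the price of an overdemanded good rises, its excess demand falls, but the product of the two may grow. For this reason the potential in [3] is shown to fall only in rounds with a small price change. The other rounds must be charged against a bound on the equilibrium prices.

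When the price of an oversupplied good is lowered, its price and its unsold amount *both* fall. Every round then makes progress, by a single inequality with no case distinction, and the number of rounds does not depend on any price bound. The same inequality absorbs the oracle errors, which [3] treats in a separate appendix. Continuity is needed only in the binary search. For weak equilibria we replace it there by averaging, so one analysis gives both theorems.

Section 2 states the assumptions and records the effect of a markdown. Section 3 presents and analyzes the procedure. Section 4 derives the two theorems.

## 2 Preliminaries

Weak GS and homogeneity are used only through their joint consequence that, for $\alpha>0$,
$$\pi'\ge\alpha\pi\ \text{ and }\ \pi'_j=\alpha\pi_j\quad\Longrightarrow\quad Z_j(\pi')\ge Z_j(\pi).\tag{1}$$

**Lemma 2** *In a weak GS market, let $\pi'$ arise from $\pi$ by multiplying the prices of a set $T$ of goods by $\lambda\in(0,1]$. Then $Z_j(\pi')\ge Z_j(\pi)$ for $j\in T$, and $Z_j(\pi')\le Z_j(\pi)$ for $j\notin T$.*

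**Proof:** We have $\lambda\pi\le\pi'\le\pi$. The left inequality is tight on $T$ and the right one is tight outside $T$. Apply (1) to each. □

The *input size* is $m+n$ plus the number of bits describing the utility functions and endowments.

**Definition 3** A *demand oracle* receives rational prices $\pi$ and a rational $\sigma>0$, and returns every $Z_j(\pi)$ with additive error at most $\sigma$. Its running time is polynomial in the input size, the bit length of $\pi$, and $\log\frac1\sigma$.

The next two assumptions are those of [7], and only Theorem 6 uses them. Here $L$ and $D$ are given nonnegative integers, polynomially bounded in the input size.

**Assumption 1:** Some equilibrium $\pi^*$ lies in $[2^{-L},1]^n$.

**Assumption 2:** On the box $\Delta^{++}=[\frac14 2^{-L},\,1+\frac34 2^{-L}]^n$, we have $|\partial Z_j/\partial\pi_k|\le2^D$ for all $j,k$.

We may suppose that $\varepsilon\le1$. Put $W=\sum_jW_j$, and fix a tolerance and a number of rounds:
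$$\tau=\frac{\varepsilon\min_jW_j}{101\,n^3},\qquad R=20n^3\left\lceil\log_2\frac W\tau\right\rceil .$$

## 3 Geometric Convergence of Descending Prices

A *state* of the procedure specifies prices $\pi$ and an excess demand vector $z$. The initial state has $\pi=(1,\dots,1)$ and $z=Z(\pi)$. Until the proof of Theorem 7, where $z$ becomes an average, the reader may take $z=Z(\pi)$ throughout. The *surplus* of good $j$ is its unsold value $s_j=-\pi_jz_j$.

A *sale* on a set $T$ of goods is a sequence of states $t=0,1,\dots,K$ that starts at the current state. In state $t$ the current prices of $T$ are multiplied by a factor $\lambda_t\in[\frac12,1]$, where $\lambda_0=1$ and $\lambda_K=\frac12$. The other prices are unchanged. The sale is *gentle* if its surplus vectors $s(t)$ satisfy, for all $t$:

- **(a)** $s_j(t)\le\lambda_ts_j(0)$ for $j\in T$, and $s_j(t)\ge s_j(0)$ for $j\notin T$;
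- **(b)** $\bigl|\sum_js_j(t)\bigr|\le\tau$;
- **(c)** $\|s(t)-s(t-1)\|_1\le\tau$ if $t\ge1$.

When $z=Z(\pi)$, condition (a) follows from Lemma 2 and (b) from Walras' Law. Condition (c) just asks for small steps.

An *estimate* of $s$ is a vector $y$ with $\|y-s\|_1\le\tau$. Prices never exceed 1, so it suffices to know each $z_j$ within $\tau/n$.

**Descending Price Procedure**

**Input:** A market and a rational $\varepsilon\in(0,1]$.
**Output:** A price vector $\pi$.

1. Start in the initial state.
2. Compute an estimate $y$ of $s$, and let $g=\frac1n\max_jy_j$. **If** $g\le100n\tau$, **return** $\pi$.
3. Choose $a\in\{0,g,\dots,(n-1)g\}$ such that no $y_j$ lies in the open interval $(a,a+g)$. Let $T=\{j:y_j\ge a+g\}$.
4. For the sale on $T$, let $f(t)=\sum_{j\in T}(y_j-y_j(t))$, where $y(t)$ is an estimate of $s(t)$ and $y(0)=y$. By binary search, find $t$ with $f(t-1)<g/3\le f(t)$.
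5. Move to state $t$ of the sale and go to Step 2.

Step 3 is possible because there are $n$ disjoint intervals, and the largest of the $n$ numbers $y_j$ lies in none of them. The good attaining that maximum belongs to $T$.

Writing $x^+=\max\{x,0\}$, we track the potential $\Phi=\sum_j(s_j^+)^2$ and the invariant
$$s_j>0\quad\text{for every good } j \text{ with }\pi_j<1.\tag{I}$$
The invariant holds vacuously in the initial state.

**Lemma 4** *In a round whose sale is gentle, the binary search succeeds, (I) is preserved, and $\Phi$ drops to at most $(1-\frac1{10n^3})\Phi$.*

**Proof:** The procedure did not stop, so $\tau<g/(100n)$. Put $b=a+\tau\le ng$. At the start of the round,
$$s_j\ge b+0.98g\quad(j\in T),\qquad s_j^+\le b\quad(j\notin T).\tag{2}$$
The surpluses in $T$ are thus positive. By (a), none of them ever exceeds its starting value, and at $t=K$ each has lost at least half of that value. Hence $f(K)\ge0.49g-2\tau\ge g/3$, while $f(0)=0$. The search keeps a left endpoint with $f<g/3$ and a right endpoint with $f\ge g/3$, so it succeeds whether or not $f$ is monotone.

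Let $d=s(t)-s(0)$ for the chosen $t$. Then $d_j\le0$ on $T$ and $d_j\ge0$ elsewhere. Let $\ell=-\sum_{j\in T}d_j$ and $\ell'=\sum_{j\notin T}d_j$. The choice of $t$ and (c) give $g/3-2\tau\le\ell\le g/3+3\tau$, and (b) gives $\ell'\le\ell+2\tau$. In particular,
$$\ell\ge0.3g\qquad\text{and}\qquad\ell,\ell'\le0.4g .$$

A good in $T$ loses at most $\ell$, so by (2) its surplus stays positive. Any other good keeps its price and loses no surplus. Thus (I) is preserved.

Finally, $((s_j+d_j)^+)^2\le(s_j^+ +d_j)^2$. Using (2), the change in $\Phi$ is therefore at most
$$\begin{aligned}
2\sum_js_j^+d_j+\sum_jd_j^2
&\le2b\ell'-2(b+0.98g)\ell+\ell^2+\ell'^2\\
&\le4b\tau-0.58g^2+0.32g^2\ \le\ -g^2/5,
\end{aligned}$$
since $4b\tau\le0.04g^2$. At the start of the round $\Phi\le n(ng+\tau)^2\le2n^3g^2$, and the lemma follows. □

**Lemma 5** *If every sale held in the first $R$ rounds is gentle, the procedure stops after at most $R$ sales, in a state with $z_j\le\varepsilon W_j$ for all $j$.*

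**Proof:** Demands are nonnegative, so initially $s_j\le W_j$ and $\Phi\le W^2$. If $R$ sales take place, Lemma 4 gives $\Phi\le W^2e^{-R/(10n^3)}\le\tau^2$. Then $g\le2\tau$, and the procedure stops.

Consider the final state. If $\pi_j<1$, then $z_j<0$ by (I). Suppose $\pi_j=1$. The stopping rule gives $s_k\le ng+\tau\le101n^2\tau$ for every $k$. By (b), or by Walras' Law if no sale was held,
$$z_j=-s_j\le\tau+\sum_{k\ne j}s_k\le101n^3\tau\le\varepsilon W_j .\qquad\square$$

## 4 Algorithmic Consequences of the Convergence Lemmas

It remains to supply gentle sales. Under Assumptions 1 and 2, equal steps will do.

**Theorem 6** *Consider an exchange market that satisfies weak GS and Assumptions 1 and 2, and has a demand oracle. For every rational $\varepsilon>0$, a strong $(1+\varepsilon)$-approximate equilibrium can be computed in time polynomial in the input size and $\log\frac1\varepsilon$.*

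**Proof:** Run the procedure with $z=Z(\pi)$, $K=\lceil n^32^D/\tau\rceil$, and $\lambda_t=1-\frac t{2K}$. Conditions (a) and (b) hold, as noted above. We show that (c) holds in every round that begins with (I) true. By Lemma 4 and induction, all sales are then gentle.

Since $\pi^*$ is positive, Walras' Law gives $Z(\pi^*)=0$. We claim that (I) forces $\pi\ge\pi^*$. Let $\alpha=\min_k\pi_k/\pi^*_k$, attained at the good $j$. By (1), $Z_j(\pi)\ge Z_j(\pi^*)=0$, so (I) gives $\pi_j=1$. Hence $\alpha=1/\pi_j^*\ge1$, as claimed.

The whole sale therefore lies in the box $[2^{-L-1},1]^n\subseteq\Delta^{++}$. This box contains $\pi^*$, so on it Assumption 2 gives $|Z_j|\le n2^D$, and then $|\partial s_j/\partial\pi_k|\le|Z_j|+2^D\le2n2^D$. One step moves each price by at most $\frac1{2K}$. It thus moves $s$ by at most $n^32^D/K\le\tau$ in the $\ell_1$ norm, which is (c).

By Lemma 5, the output satisfies $Z_j(\pi)\le\varepsilon W_j$ for all $j$, as required. There are at most $R$ sales, each needing $O(\log 2K)$ oracle calls with $\sigma=\tau/n$. Every price is a product of at most $R$ fractions with denominator $2K$, so all numbers have polynomial length without any rounding. □

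Without Assumption 2, an arbitrarily small markdown may change the demand a great deal. We therefore keep many copies of the market and mark them down one at a time, as in the familiar device of dithering. (Averages over nearby points also appear in fixed-point algorithms; see [5].)

**Theorem 7** *Consider an exchange market that satisfies weak GS and has a demand oracle. For every rational $\varepsilon>0$, a weak $(1+\varepsilon)$-approximate equilibrium can be computed in time polynomial in the input size and $\log\frac1\varepsilon$.*

**Proof:** Let $N=\lceil12RW/\tau\rceil$ and $\delta=2R/N$, so that $\delta\le\tau/(6W)\le\varepsilon$. A state now holds $N$ price vectors $\pi^0,\dots,\pi^{N-1}$, all initially $(1,\dots,1)$. We set
$$\pi=\pi^0,\qquad z=\frac1N\sum_cZ(\pi^c).$$
A sale on $T$ has $K=N^2$ steps. In its state $t$, copy $c$ has the prices of $T$ multiplied by
$$\lambda^c_t=1-\frac1{2N}\left\lfloor\frac{t+c}N\right\rfloor,$$
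and $\lambda_t=\lambda_t^0$. Each factor runs from $1$ to $\frac12$, and each step changes exactly one copy. Also $(1-\frac1N)\lambda_t\le\lambda^c_t\le\lambda_t$. Throughout the first $R$ sales we thus have $(1-\frac RN)\pi\le\pi^c\le\pi$, and so
$$\pi^c\le\pi\le(1+\delta)\pi^c.\tag{3}$$

*These sales are gentle.* Condition (a) follows by applying Lemma 2 to each copy and averaging. Let $s^c_j=-\pi^c_jZ_j(\pi^c)$, and let $\bar s$ be the average of the vectors $s^c$. We have $\sum_js^c_j=0$ and $s^c_j\le W_j$, so $\|s^c\|_1\le2W$. By (3), $\|s-\bar s\|_1\le2\delta W\le\tau/3$, which gives (b). One step changes a single $s^c$, so it moves $\bar s$ by at most $4W/N\le\tau/3$. It therefore moves $s$ by at most $\tau$, which gives (c).

*The output is a weak approximate equilibrium.* In the final state, give trader $i$ the bundle $x_i=\frac1N\sum_cx_i(\pi^c)$. By Lemma 5, $\sum_ix_{ij}=W_j+z_j\le(1+\varepsilon)W_j$. The remaining calculation is the one behind Lemma 3 of [7]. By (3),
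$$\pi\cdot x_i(\pi^c)\le(1+\delta)\,\pi^c\cdot w_i\le(1+\delta)\,\pi\cdot w_i
\qquad\text{and}\qquad
\pi^c\cdot\frac{x_i(\pi)}{1+\delta}\le\frac{\pi\cdot w_i}{1+\delta}\le\pi^c\cdot w_i .$$
The second chain says that $x_i(\pi)/(1+\delta)$ is affordable at $\pi^c$. Since $u_i$ is concave and $u_i(0)\ge0$, it follows that $u_i(x_i(\pi^c))\ge u_i(x_i(\pi))/(1+\delta)$. Averaging over $c$ and using concavity again, we get $\pi\cdot x_i\le(1+\delta)\pi\cdot w_i$ and $u_i(x_i)\ge u_i(x_i(\pi))/(1+\delta)$.

*The running time is polynomial.* For fixed $t$, the factor $\lambda^c_t$ changes at most once as $c$ runs from $0$ to $N-1$. So in every state considered, the indices $c$ split into at most $R+1$ intervals on which $\pi^c$ is constant. We store one price vector per interval. An estimate then costs at most $R+1$ oracle calls with $\sigma=\tau/n$, whose answers are weighted by the interval lengths. Each sale needs $O(\log N)$ estimates, and each price is a product of at most $R$ fractions with denominator $2N$. □

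Theorem 13 of [7] assumes weak GS for each trader, which gives weak GS for the market by summation. It is therefore a special case of Theorem 7. Its other hypotheses are not needed: Assumption 1, the restrictions on the form of the utility functions, positivity of all $w_{ij}$, and a test for weak approximate equilibria.

### The case of linear utilities

Theorem 7 requires no continuity, so it applies directly to linear utilities $u_i(x)=\sum_ja_{ij}x_j$, which [7] first approximates by CES functions. Let each trader spend her whole income on the good of least index that maximizes $a_{ij}/\pi_j$. This demand can be computed exactly, and it satisfies homogeneity and Walras' Law.

It also satisfies weak GS. If she buys good $j$ and only other prices rise, then $j$ remains her choice and her income does not fall. Her demand for any other good is zero and cannot fall. Thus no coordinated tie-breaking among traders, of the kind used in [3], is needed to compute a weak approximate equilibrium.
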